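\documentclass[11pt]{amsart}
\usepackage{a4wide}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{as}{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bN}{\bar N}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Discounted reward control up to the critical discount]{Discounted reward control of Ornstein--Uhlenbeck factors at nearly the Monte Carlo rate, up to the critical discount}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the complexity of control problems whose discount rate depends on the state and the control, may change sign and may be unbounded. The state is an $N$ dimensional Ornstein--Uhlenbeck process perturbed by a controlled drift which obeys a Hilbert--Schmidt bound, and the total drift is dissipative. The data are Lipschitz and bounded in mean along the uncontrolled process, with constants independent of $N$. For every $\eta>0$ we construct a randomized algorithm, in the real number model, which finds the value and a nearly optimal feedback at cost $\eps^{-2-\eta}$ times a polynomial in the dimension and in the horizon. Here $\eps$ is the error relative to the exponential growth of the problem. The same rate is attained for the critical discount, and for the infinite horizon value at every discount above it, with polynomial dependence on the inverse distance to the critical discount. For the value the exponent $2$ is optimal. If mean reversion is replaced by arbitrarily weak repulsion, no exponent independent of the data is possible. The results are applied to a constrained consumption-investment problem with many factors.
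\end{abstract}

\maketitle

\section{Introduction}

We consider diffusions controlled through their drift, with a discount rate which depends on the state and the control, has no fixed sign and need not be bounded. Portfolio choice under a Vasicek interest rate leads to problems of this kind. Zawisza \cite{Z} showed that the infinite horizon value is a classical solution of the HJB equation when the discounting is strong enough, in the sense of an integrability condition. To use this in a model with many factors one has to decide whether the condition holds, and then to find the value and the feedback. We prove that for mean reverting factors both tasks depend on the accuracy in essentially the same way as the computation of a single expectation.

The drift in this paper is dissipative. It is the sum of a linear map and a controlled term satisfying a Hilbert--Schmidt bound. The data are Lipschitz and bounded in mean along the uncontrolled process (Assumptions \ref{as1} and \ref{as2}). Let $N$ be the dimension, $y_0$ the starting point and $\bN=1+N+|y_0|$. Let $\lambda$ be the optimal growth rate of the expected discount factor. The integrability condition of \cite{Z} turns out to be equivalent to $\lambda<0$. For any $\eta>0$ we give randomized algorithms which compute
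\begin{itemize}
\item the value with horizon $T\ge1$, with error $\eps e^{\lambda^+T}$, at cost $(\bN T)^C\eps^{-2-\eta}$ (Theorem \ref{finite});
\item the number $\lambda$, with error $\eps$, at cost $\bN^C\eps^{-2-\eta}$ (Theorem \ref{infinite});
\item the infinite horizon value, with error $\eps$, at cost $(\bN/\rho)^C\eps^{-2-\eta}$, given $\rho\in(0,1]$ with $\lambda\le-\rho$ (Theorem \ref{infinite}).
\end{itemize}
The first and the third algorithm also produce a nearly optimal feedback. The constant $C$ depends only on $\eta$ and on the constants in the assumptions, none of which has to be small. Mean reversion cannot be omitted: for a repelling drift the exponent of $1/\eps$ can be forced to be arbitrarily large, already in the plane (Proposition \ref{lower}). These are complexity results in the real number model. The constant $C$ is very large, and we make no claim of practical efficiency. We also do not treat the general nonlinear drifts of \cite{Z}.

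The proof rests on one observation. Under mean reversion the Duhamel operator of the HJB equation is close in norm to an operator of rank polynomial in $N$ and $T$, which looks strictly into the future. We split the nonlinear term of the equation into corrections of geometrically decreasing size. The coarse corrections are integrated by nested Monte Carlo. The fine ones are passed only through the finite rank operator, and the results are stored as polynomials, backwards in time. The nested recursion then contracts at a rate which does not depend on the horizon. Its output solves the HJB equation up to a small residual, and the control representation shows that such a residual has only a polynomially amplified effect.

The closest earlier work concerns multilevel Picard methods \cite{EHJK,HJKNW}, which build on multilevel Monte Carlo \cite{Hei,Gi}. On a fixed horizon, Hutzenthaler, Jentzen and Kruse \cite{HJK} obtained the cost $N^C\eps^{-2-\eta}$ for gradient dependent nonlinearities whose coordinatewise Lipschitz constants have a bounded sum; see also \cite{NNW,Zh}. The constants in the error bounds of \cite{HJK} grow at least exponentially with $T$. Under a merely Euclidean Lipschitz bound the standard scheme fails \cite{HN}. A different method for semilinear heat equations with gradient dependent Lipschitz nonlinearities is given in \cite{RLP}. Our Hilbert--Schmidt condition includes the summability condition of \cite{HJK}, but not the Euclidean one.

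On an infinite horizon, Beck, Gonon and Jentzen \cite{BGJ} treat gradient independent nonlinearities dominated by the discount. Beck, Jentzen, Kleinberg and Kruse \cite{BJKK} treat discounted problems in discrete time. In both works the exponent of $1/\eps$ depends on the discount. The random grids of Rust \cite{Ru} avoid this, but they need bounds on transition densities which are very restrictive in high dimension \cite{Br}. We know of no earlier bound of the above form for a growth rate such as $\lambda$, whose analytic theory goes back to Fleming and McEneaney \cite{FM}. Recent work on sign changing discounts and on consumption in factor models includes \cite{BLL,GHH,FSW}. The finite rank correction is in the spirit of two-grid methods for integral equations \cite{At} and of determining modes \cite{FP}. Chaos expansions were used for backward equations by Briand and Labart \cite{BL}.

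\section{Model}

Let $W$ be an $N$ dimensional Wiener process and let $D$ be a compact subset of a Euclidean space. The state follows
\begin{equation}\label{sde}
dY_t=i(Y_t,\delta_t)\,dt+dW_t,\qquad i(y,\delta)=Ay+\beta(y,\delta),
\end{equation}
where $A$ is an $N\times N$ matrix. A control $\delta$ is a progressively measurable process with values in $D$, on any filtered probability space carrying $W$. Put $I_s=\int_0^sh(Y_r,\delta_r)\,dr$ and
\[
\cR_T(y,\delta)=\E_y\Big(\int_0^Te^{I_s}f(Y_s,\delta_s)\,ds+e^{I_T}g(Y_T)\Big),\qquad
\cR_\infty(y,\delta)=\E_y\int_0^\infty e^{I_s}f(Y_s,\delta_s)\,ds .
\]
The value functions are $u(t,y)=\sup_\delta\cR_{T-t}(y,\delta)$ and $v(y)=\sup_\delta\cR_\infty(y,\delta)$. We fix a starting point $y_0$ and write $Y^0$ for the solution of $dY^0_t=AY^0_t\,dt+dW_t$, $Y^0_0=y_0$. We also fix constants $L\ge1$ and $\alpha\in(0,1]$.

\begin{as}\label{as1}
The functions $\beta,h,f,g$ are continuous and $L$-Lipschitz in $y$. Moreover $\|A\|\le L$ and
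\[
(y-\bar y)\cdot\big(i(y,\delta)-i(\bar y,\delta)\big)\le-\alpha|y-\bar y|^2,\qquad y,\bar y\in\R^N,\ \delta\in D .
\]
\end{as}

\begin{as}\label{as2}
\textup{(i)} There is a Borel matrix function $\Sigma$ with $\|\Sigma(y)\|_{HS}\le L$ such that $|\beta(y,\delta)\cdot p|\le|\Sigma(y)p|$ for all $y,p\in\R^N$ and $\delta\in D$.

\textup{(ii)} The function $\psi(y)=\max_{\delta\in D}\max\{1,|h(y,\delta)|,|f(y,\delta)|,|g(y)|\}$ satisfies $\E\psi(Y^0_t)\le L$ for all $t\ge0$.
\end{as}

\begin{rem}
Condition (i) holds if for each $y$ the vectors $\beta(y,\delta)$ span at most $k$ dimensions and have length at most $L/\sqrt k$. It also holds if $|\beta_j|\le L_j$ with $\sum_jL_j\le L$. Condition (ii) holds, with a constant independent of $N$, if $|y_0|$ is bounded and $\psi(y)$ is at most a constant multiple of $1+|My|$ for a matrix with $\|M\|_{HS}\le1$. The problem is positively homogeneous in $(f,g)$, so rewards of size polynomial in $N$ can be rescaled.
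\end{rem}

Both assumptions are in force until Proposition \ref{lower}. They imply $|\beta|\le L$, and hence, by scaling, $y\cdot Ay\le-\alpha|y|^2$. The letter $C$ denotes positive constants depending only on $L$ and $\alpha$, and later also on $\eta$. We write $\bar s=\min\{s,1\}$ and $\bN=1+N+|y_0|$. Since $\bN\ge2$, a factor $C$ can be absorbed into $\bN^C$.

Let $\cL=\frac12\Delta+Ay\cdot\nabla$ and $J\phi=(\phi,\nabla\phi)$. For $a=(a_0,a')\in\R\times\R^N$ put
\begin{gather*}
H(y,a)=\max_{\delta\in D}\big(\beta(y,\delta)\cdot a'+h(y,\delta)a_0+f(y,\delta)\big),\\
|a|_y^2=\psi(y)^2a_0^2+|\Sigma(y)a'|^2+N^{-1}|a'|^2 .
\end{gather*}
Then $H(y,\cdot)$, and each affine function under the maximum, is $2$-Lipschitz for the Hilbert norm $|\cdot|_y$. We use the following facts from \cite[Propositions 2.1, 3.1 and 3.5]{Z}. The function $u$ belongs to $C^{1,2}([0,T)\times\R^N)\cap C([0,T]\times\R^N)$ and solves
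\begin{equation}\label{hjb}
\partial_tu+\cL u+H(y,Ju)=0,\qquad u(T,\cdot)=g .
\end{equation}
Both $u$ and $\nabla u$ grow at most exponentially in $y$, uniformly in $t$, and every Borel maximizer is an optimal feedback. As $\beta$ is bounded, any Borel feedback gives a weak solution of \eqref{sde} which is unique in law.

The semigroup of $\cL$ is $P_s\phi(y)=\E\phi(e^{sA}y+\xi_s)$, where $\xi_s$ is centered Gaussian with covariance
\[
\Gamma_s=\int_0^se^{rA}e^{rA^\top}dr,\qquad e^{-2L}\bar s\,I\le\Gamma_s\le\min\{s,(2\alpha)^{-1}\}\,I .
\]
The vector $Z_s=e^{sA^\top}\Gamma_s^{-1}\xi_s$ has covariance at most $C\bar s^{-1}I$, and
\begin{equation}\label{bismut}
JP_s\phi(y)=\E\big[\phi(e^{sA}y+\xi_s)\,(1,Z_s)\big].
\end{equation}

An algorithm is given $L$, $\alpha$, $A$ and $y_0$. Its \emph{cost} is the largest number of steps it performs. A step is one of the following:
\begin{itemize}
\item an arithmetic operation, a comparison, or an evaluation of $\exp$ or $\log$;
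\item a draw of a standard normal variable;
\item an evaluation of $e^{sA}$ or $\Gamma_s^{\pm1/2}$ (these are explicit if $A$ is diagonal);
\item an evaluation of $g(y)$, of $H(y,a)$, or of a fixed Borel maximizer $\delta^*(y,a)$ in $H$.
\end{itemize}

We now collect some Gaussian estimates. Let $\mu_t$ be the law of $Y^0_t$ and let $\|\cdot\|_{q,t}$ be the norm of $L^q(\mu_t)$. In particular $\|\phi\|_{q,0}=|\phi(y_0)|$. By Gaussian concentration, for $q\ge1$ and every $\kappa$-Lipschitz $\phi$,
\begin{equation}\label{conc}
\|e^\phi\|_{q,t}\le\exp\big(\E\phi(Y^0_t)+Cq\kappa^2\big),\qquad \|\psi\|_{q,t}\le C\sqrt q .
\end{equation}
Let $\gamma_N$ be the standard Gaussian measure and $\mathsf p_j$ the projection onto the Hermite polynomials of degree $j$. The Mehler operators are $O_\zeta=\sum_j\zeta^j\mathsf p_j$. For $t>0$ we identify $L^q(\mu_t)$ with $L^q(\gamma_N)$ through $x=\Gamma_t^{-1/2}(y-e^{tA}y_0)$. Then $P_s:L^q(\mu_{t+s})\to L^q(\mu_t)$ becomes
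\[
P^B\phi(x)=\int\phi\big(Bx+(I-BB^\top)^{1/2}x'\big)\,\gamma_N(dx'),\qquad B=\Gamma_{t+s}^{-1/2}e^{sA}\Gamma_t^{1/2}.
\]
Here $I-BB^\top=\Gamma_{t+s}^{-1/2}\Gamma_s\Gamma_{t+s}^{-1/2}\ge\theta\bar sI$, with $\theta=2\alpha e^{-2L}\le\frac12$. For every matrix with $\|B\|\le1$ the operator $P^B$ is a contraction of each $L^q(\gamma_N)$, and $P^BO_r=P^{rB}=O_rP^B$ for $r\in[0,1]$. Consequently
\begin{equation}\label{factor}
P_s\mathsf p_j=\mathsf p_jP_s,\qquad\text{and}\qquad \|P_s\phi\|_{q,t}\le\|O_r\phi\|_{q,t+s}\quad\text{if }(1-\theta\bar s)^{1/2}\le r\le1 .
\end{equation}
Finally, put
\[
Q_s\phi=(P_s\phi^2)^{1/2},\qquad V_s\phi(y)=\big(\E\big[\phi(e^{sA}y+\xi_s)^2\,|(1,Z_s)|_y^2\big]\big)^{1/2}.
\]
By \eqref{bismut}, $|JP_s\phi(y)|_y\le V_s\phi(y)$.

\begin{lem}\label{gauss}
For $t\ge0$, $s>0$ and Borel functions $\phi,\chi$,
\[
\|\chi\,Q_s\phi\|_{4,t}\le\|\chi\|_{10/(\theta\bar s),t}\,\|\phi\|_{4,t+s},\qquad
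\|V_s\phi\|_{4,t}\le C\bar s^{-1/2}\|\phi\|_{4,t+s}.
\]
\end{lem}

\begin{proof}
Let $x=\theta\bar s$. By Nelson's theorem \cite{Ne}, $O_r$ is a contraction from $L^2$ to $L^{2+x}$ when $r^2\le1/(1+x)$. With \eqref{factor} this gives $\|Q_s\phi\|_{4+2x,t}\le\|\phi\|_{4,t+s}$ for $t>0$. For $t=0$ the same bound is Jensen's inequality. Since $\frac1{4+2x}+\frac x{10}\le\frac14$, the first claim follows from H\"older's inequality.

The fourth moments of $|\Sigma(y)Z_s|$ and $N^{-1/2}|Z_s|$ are at most $C\bar s^{-2}$. Hence
\[
V_s\phi\le\psi\,Q_s\phi+C\bar s^{-1/2}(P_s\phi^4)^{1/4},
\]
and the second claim follows from the first and \eqref{conc}.
\end{proof}

The growth of the problem is described by $m(s,y)=\sup_\delta\E_ye^{I_s}$ and $z=\log m$.

\begin{prop}\label{growth}
There is a number $\lambda$ with $|\lambda|\le C$ for which the following hold.
\begin{enumerate}
\item[(i)] For all $s,t\ge0$,
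\[
|\E z(s,Y^0_t)-\lambda s|\le C\log\bN,\qquad |z(s+1,y_0)-z(s,y_0)-\lambda|\le C\bN e^{-s/C}.
\]
In particular $\bN^{-C}e^{\lambda s}\le m(s,y_0)\le\bN^Ce^{\lambda s}$.
\item[(ii)] For every control, $y\in\R^N$, $s>0$, $t\ge0$ and Borel $\phi$,
\[
\E_y\big[e^{I_s}|\phi(Y_s)|\big]\le C\,m(s,y)\,Q_s\phi(y),\qquad
\|m(s,\cdot)\,Q_s\phi\|_{4,t}\le\bN^Ce^{\lambda s}\|\phi\|_{4,t+s}.
\]
\item[(iii)] There is $c_0>0$, depending on the problem, such that for every $s$ a maximizing feedback for $m(s,y_0)$ satisfies $\E_{y_0}e^{I_t}\ge c_0e^{\lambda t}$ for all $t\le s$.
\end{enumerate}
\end{prop}

\begin{proof}
Two solutions of \eqref{sde} with the same control and noise satisfy $|Y_r-\bar Y_r|\le e^{-\alpha r}|y-\bar y|$. Therefore
\begin{equation}\label{loglip}
|\nabla z(s,\cdot)|\le L\bar s/\alpha .
\end{equation}
Equation \eqref{hjb} with $f=0$ and $g=1$ gives
\begin{equation}\label{zeq}
\partial_sz=\cL z+\tfrac12|\nabla z|^2+\max_{\delta\in D}(\beta\cdot\nabla z+h),\qquad z(0,\cdot)=0 .
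\end{equation}
Thus $|\partial_sz-\cL z|\le C\psi$, and by It\^o's formula
\begin{equation}\label{shift}
|\E z(s,Y^0_t)-\E z(s-r,Y^0_{t+r})|\le Cr,\qquad 0\le r\le s .
\end{equation}
Let $\mu$ be the invariant law of $Y^0$. Its $1$-Wasserstein distance from $\mu_t$ is at most $C\bN e^{-\alpha t}$. So $\int\psi\,d\mu\le L$, and the same use of It\^o's formula gives $|\int z(s,\cdot)\,d\mu|\le Cs$.

(i) Put $\zeta(s,y)=z(s+1,y)-z(s,y)$ and $B=L+L/\alpha$. Then $|\partial_s\zeta-\cL\zeta|\le B|\nabla\zeta|$. We first show that
\begin{equation}\label{decay}
|\nabla\zeta(s,\cdot)|\le Ce^{-s/C}.
\end{equation}
The argument is the analytic form of reflection coupling; compare \cite{PP,Eb}. Let $\kappa=B+1$, $b=e^{-4\kappa B/\alpha}$ and $\varphi(r)=br+1-e^{-\kappa r}$. Treating $r\le4B/\alpha$ and $r>4B/\alpha$ separately, we get
\[
2\varphi''+(2B-\alpha r)\varphi'\le-2\kappa e^{-\kappa r}+2Bb-\alpha br\le-\tfrac12\alpha br\le-c\varphi,\qquad c=\frac{\alpha b}{2(b+\kappa)} .
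\]
Let $\chi(s,r)=\frac{2L}{\alpha b}e^{-cs}\varphi(r)$, $M>2N+B^2/\alpha$ and $\epsilon>0$. Suppose that
\[
\zeta(s,y)-\zeta(s,\bar y)-\chi(s,|y-\bar y|)-\epsilon(|y|^2+|\bar y|^2+Ms)
\]
is positive somewhere on a bounded time interval. Then it has a positive maximum there, at which $s>0$ and $r=|y-\bar y|>0$. With $e=(y-\bar y)/r$, at this point
\[
\nabla\zeta(s,y)=\chi_re+2\epsilon y,\qquad \nabla\zeta(s,\bar y)=\chi_re-2\epsilon\bar y .
\]
The second order conditions in the directions $(e,-e)$ and $(e',e')$, $e'\perp e$, give $\Delta\zeta(s,y)-\Delta\zeta(s,\bar y)\le4\chi_{rr}+4N\epsilon$. So the time derivative of our function at the maximum is at most
\[
2\chi_{rr}+(2B-\alpha r)\chi_r+c\chi+\epsilon\big(2N+2B|y|-2\alpha|y|^2+2B|\bar y|-2\alpha|\bar y|^2-M\big)<0,
\]
which is impossible. Letting $\epsilon\to0$ proves \eqref{decay}.

By \eqref{decay} and It\^o's formula for the stationary process, $\int\zeta(s,\cdot)\,d\mu$ converges to a limit $\lambda$, with error at most $Ce^{-s/C}$. Together with \eqref{decay} this gives the second estimate in (i). Summing over unit steps gives $|\int z(s,\cdot)\,d\mu-\lambda s|\le C$, and hence $|\lambda|\le C$.

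For the first estimate use \eqref{shift} with $r=\min\{s,\alpha^{-1}\log\bN\}$. If $r=s$, then $z(s-r,\cdot)=0$. Otherwise $\mu_{t+r}$ is within distance $C$ of $\mu$, so $|\E z(s-r,Y^0_{t+r})-\lambda(s-r)|\le C$ by \eqref{loglip}.

(ii) Let $\mathcal M$ be the stochastic exponential of $\int\nabla z(s-r,Y_r)\cdot dW_r$. By \eqref{zeq} and It\^o's formula,
\begin{equation}\label{twist}
e^{I_t}m(s-t,Y_t)\le m(s,y)\,\mathcal M_t,\qquad t\le s,
\end{equation}
with equality for a maximizing feedback. Let $\hat\E$ be the expectation under the measure with density $\mathcal M_s$. Under this measure
\[
Y_t=e^{tA}y+\int_0^te^{(t-r)A}(b_r\,dr+d\hat W_r),\qquad |b_r|\le B,
\]
for a Wiener process $\hat W$. If $s>1$, the random variable $Y_s$ is unchanged when $b$ is replaced by the adapted process
\[
\tilde b_r=\mathbf 1_{\{r\ge s-1\}}\Big(b_r+\int_0^{s-1}e^{(r-r')A}b_{r'}\,dr'\Big).
\]
If $s\le1$, put $\tilde b=b$. In both cases $\int_0^s|\tilde b_r|^2dr\le C$. Girsanov's theorem and the Cauchy--Schwarz inequality give $\hat\E|\phi(Y_s)|\le CQ_s\phi(y)$. With \eqref{twist} at $t=s$ this is the first claim. The second follows from Lemma \ref{gauss}, because \eqref{conc}, \eqref{loglip} and (i) give $\|m(s,\cdot)\|_{10/(\theta\bar s),t}\le\bN^Ce^{\lambda s}$.

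(iii) Equality in \eqref{twist}, Jensen's inequality and \eqref{loglip} give
\[
\E_{y_0}e^{I_t}=m(s,y_0)\,\hat\E\frac1{m(s-t,Y_t)}\ge\frac{m(s,y_0)}{m(s-t,y_0)}\exp\Big(-\frac L\alpha\hat\E|Y_t-y_0|\Big).
\]
The last expectation is bounded uniformly in $s$ and $t$, so (i) finishes the proof.
\end{proof}

Replacing $h$ by $h-w$, for a constant $w$, replaces $\lambda$ by $\lambda-w$. In view of Theorem \ref{infinite} below we call $\lambda$ the \emph{critical discount}.

\section{Finite horizon problem}

Fix $T\ge1$. Put $\nu=\lambda$ if $f\equiv0$, and $\nu=\lambda^+$ otherwise. This number enters the analysis but not the algorithm. For a real random field $\phi$ on $[0,T)\times\R^N$ define
\[
\|\phi\|=\sup_{0\le t<T}e^{-\nu(T-t)}\big\|(\E|\phi(t,\cdot)|^2)^{1/2}\big\|_{4,t}.
\]
For fields with values in $\R\times\R^N$ the absolute value is replaced by $|\cdot|_y$. Deterministic functions are included. We write $[\phi]_M$ for the average of $M$ independent copies of $\phi$. Since $|\cdot|_y$ is a Hilbert norm,
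\begin{equation}\label{avg}
\|\E\phi\|\le\|\phi\|,\qquad \big\|[\phi]_M-\E\phi\big\|\le M^{-1/2}\|\phi\| .
\end{equation}

For a constant $\Lambda>0$ let $F(y,a)=\Lambda a_0+H(y,a)$ and
\[
\cK\phi(t)=\int_0^{T-t}e^{-\Lambda s}P_s\phi(t+s)\,ds,\qquad K=J\cK,\qquad U^g(t)=e^{-\Lambda(T-t)}JP_{T-t}g .
\]
We abbreviate $F(y,U(t,y))$ to $F(U)$. By \eqref{hjb} and It\^o's formula, the function $G=F(Ju)$ satisfies
\begin{equation}\label{fixed}
Ju=U^g+KG,\qquad G=F(U^g+KG).
\end{equation}

Both terms have unbiased estimators. With $s=T-t$ put
\[
\hat U^g(t,y)=e^{-\Lambda s}\Big(g(e^{sA}y+\xi_s),\ \big(g(e^{sA}y+\xi_s)-g(e^{sA}y)\big)Z_s\Big).
\]
Next draw $s$ from the density $\omega(s)=(\pi s)^{-1/2}e^{-s}$, that is, as half the square of a standard normal variable. Given $s$, draw $\xi_s$. For a field $\phi$ independent of these draws put
\[
\hat K\phi(t,y)=\mathbf 1_{\{s<T-t\}}\frac{e^{-\Lambda s}}{\omega(s)}\,\phi(t+s,e^{sA}y+\xi_s)\,(1,Z_s).
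\]
By \eqref{bismut}, $\E\hat U^g=U^g$ and $\E\hat K\phi=K\E\phi$.

\begin{lem}\label{basic}
There are $\Lambda\ge|\nu|+1$ and $C_1\ge1$, depending only on $L$ and $\alpha$, such that
\begin{gather*}
\|K\phi\|\le\tfrac14\|\phi\|,\qquad \|\hat K\phi\|\le C_1\|\phi\|,\qquad \|\hat U^g\|\le C_1\sqrt N,\\
\|F(0)\|\le C_1,\qquad \|F(U)-F(U')\|\le C_1\|U-U'\| .
\end{gather*}
\end{lem}

\begin{proof}
By Lemma \ref{gauss} and Minkowski's inequality,
\[
\|K\phi\|\le C\|\phi\|\int_0^\infty\frac{e^{-(\Lambda+\nu)s}}{\sqrt{\bar s}}\,ds,\qquad
\|\hat K\phi\|^2\le C\|\phi\|^2\int_0^\infty\frac{e^{-2(\Lambda+\nu)s}}{\bar s\,\omega(s)}\,ds .
\]
Since $|\nu|\le C$, a large $\Lambda$ gives the first two bounds. The root mean square of $|\hat U^g|_y$ is at most $e^{-\Lambda s}(\psi\,Q_s\psi+C\sqrt N)$, where $s=T-t$. Moreover $\|\psi\,Q_s\psi\|_{4,t}\le\|\psi\|_{8,t}\|\psi\|_{8,T}\le C$. This gives the third bound. The fourth holds because either $F(0)=0$, or $|F(0)|\le\psi$ and $\nu\ge0$. Finally $F(y,\cdot)$ is $(\Lambda+2)$-Lipschitz for $|\cdot|_y$.
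\end{proof}

We keep this $\Lambda$. Gronwall's inequality would give stability of \eqref{fixed} with a constant exponential in $T$. The control representation gives a polynomial one.

\begin{prop}\label{stable}
Let $\tilde G$ be a Borel function with polynomial growth in $y$, uniformly in $t$. Then
\[
\|\tilde G-G\|\le(\bN T)^C\,\|\tilde G-F(U^g+K\tilde G)\| .
\]
In particular $\|G\|\le(\bN T)^C$.
\end{prop}

\begin{proof}
Let $\tilde u(t)=e^{-\Lambda(T-t)}P_{T-t}g+\cK\tilde G(t)$ and $r=\tilde G-F(J\tilde u)$. The function $\tilde u$ is continuous, and $\tilde u$, $\nabla\tilde u$ and $r$ have polynomial growth. By interior parabolic estimates $\tilde u\in W^{1,2}_{q,\mathrm{loc}}$ for all $q<\infty$, and almost everywhere
\[
\partial_t\tilde u+\cL\tilde u+H(y,J\tilde u)+r=0,\qquad \tilde u(T,\cdot)=g .
\]
Apply the It\^o--Krylov formula \cite[Section 2.10]{Kr} for an arbitrary control and for the feedback $\delta^*(y,J\tilde u)$. The localization can be removed, since $\sup_{s\le T}|Y_s|$ has all exponential moments. It follows that $\tilde u$ is the value function for the running reward $f+r$. By Proposition \ref{growth}(ii),
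\[
|\tilde u-u|(t,y)\le\sup_\delta\E_y\int_0^{T-t}e^{I_s}|r(t+s,Y_s)|\,ds\le C\int_0^{T-t}m(s,y)\,Q_s[r(t+s)](y)\,ds .
\]
The second part of Proposition \ref{growth}(ii) and $\nu\ge\lambda$ give $\|\tilde u-u\|\le\bN^CT\|r\|$. Now
\[
\tilde G-G=\Lambda(\tilde u-u)+H(y,J\tilde u)-H(y,Ju)+r,\qquad J\tilde u-Ju=K(\tilde G-G).
\]
Hence $\|\tilde G-G\|\le\Lambda\|\tilde u-u\|+\frac12\|\tilde G-G\|+\|r\|$. All norms are finite by the growth bounds, so the first claim follows. For the second take $\tilde G=0$.
\end{proof}

We next approximate $K$ by an operator of finite rank. The unbounded weights $\psi$ and $Z_s$ have led us to $L^4$, where truncations of the Hermite expansion are not uniformly bounded. We use a summation method instead. It relies on the following case of the theorem of Weissler \cite{We}, see also \cite{Ep}: in every dimension, $O_\zeta$ is a contraction of the complex space $L^4(\gamma_N)$ whenever $|\zeta|<1$ and $|\arg\frac{1+\zeta}{1-\zeta}|\le\frac\pi3$.

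\begin{lem}\label{multiplier}
For $r,\tau\in(0,1)$ there are $d\in\mathbb N$ and real numbers $b_0,\dots,b_d$, independent of $N$, such that $\Pi=\sum_{j\le d}b_j\mathsf p_j$ satisfies $\|\Pi\|\le2$ and $\|O_r(I-\Pi)\|\le\tau$ as operators on $L^4(\gamma_N)$.
\end{lem}

\begin{proof}
The function $\varphi(x)=\tanh(\frac12\operatorname{artanh}x)$ maps the unit disc into the region in Weissler's theorem. It has real Taylor coefficients, vanishes at $0$, and is an increasing bijection of $[0,1)$. Apply Cauchy's estimates to $x\mapsto O_{\varphi(x)}\phi$ for polynomials $\phi$. They give
\[
O_{\varphi(x)}=\sum_{n\ge0}x^nB_n,\qquad\|B_n\|\le1 .
\]
Since $\varphi(0)=0$, each $B_n$ is a combination of $\mathsf p_0,\dots,\mathsf p_n$ with real coefficients independent of $N$. The expansion shows that $\zeta\mapsto O_\zeta$ is norm continuous on $[0,1)$, uniformly in $N$. Choose $x\in(0,1)$ with $\|O_r-O_{r\varphi(x)}\|\le\tau/2$, and then $d$ with $\sum_{n>d}x^n\le\tau/2$. The operator $\Pi=\sum_{n\le d}x^nB_n$ is within $\tau/2$ of the contraction $O_{\varphi(x)}$, which gives both bounds.
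\end{proof}

Given $\tau\in(0,1)$, take $\Pi$ from Lemma \ref{multiplier} with $r=(1-\theta\tau/2)^{1/2}$. Write $\Pi_t$ for its copy on $L^4(\mu_t)$, $t>0$. Let $t_j=j\tau$. For $t\in[t_{j-1},t_j)$ put
\begin{equation}\label{K0}
K_0\phi(t)=e^{-\Lambda(t_j-t)}JP_{t_j-t}\,\Pi_{t_j}\big[\cK\phi(t_j)\big]
\end{equation}
if $t_j<T$, and $K_0\phi(t)=0$ otherwise.

\begin{lem}\label{rank}
For Borel functions $\phi$ of polynomial growth, $\|(K-K_0)\phi\|\le C\sqrt\tau\,\|\phi\|$, where $C$ depends only on $L$ and $\alpha$.
\end{lem}

\begin{proof}
By \eqref{factor}, $\Pi_{t_j}P_s=P_s\Pi_{t_j+s}$. So for $t\in[t_{j-1},t_j)$,
\[
(K-K_0)\phi(t)=\int_0^{T-t}e^{-\Lambda s}JP_s\big(I-\mathbf 1_{\{t+s>t_j\}}\Pi_{t+s}\big)\phi(t+s)\,ds .
\]
By Lemma \ref{gauss} and $\|\Pi\|\le2$, the range $s\le\tau$ contributes at most $C\sqrt\tau\|\phi\|$. For $s>\tau$ the indicator equals one, and we write $JP_s=JP_{s/2}P_{s/2}$. By \eqref{factor} and Lemma \ref{multiplier},
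\[
\|P_{s/2}(I-\Pi_{t+s})\phi(t+s)\|_{4,t+s/2}\le\tau\|\phi(t+s)\|_{4,t+s}.
\]
By Lemma \ref{gauss} again, this range contributes at most $C\tau\|\phi\|$.
\end{proof}

We can now describe the algorithm. Its parameters are $\tau$ and positive integers $k\ge2$, $n_*$ and $M_*$. Let $M_j=j^44^j$. The algorithm stores polynomials $q_{l,j}$ of degree at most $d$, for $0\le l\le n_*$ and $0<t_j<T$. They define the functions
\[
S_l(t)=e^{-\Lambda(t_j-t)}JP_{t_j-t}\,q_{l,j},\qquad t\in[t_{j-1},t_j),
\]
with $S_l(t)=0$ if $t_j\ge T$. Given the stored polynomials, define random fields for $0\le n\le n_*$ by
\begin{equation}\label{scheme}
\begin{gathered}
U_n=[\hat U^g]_{4^n}+\sum_{l\le n-k}[\hat K\Phi_l]_{M_{n-l}}+\sum_{l>n-k}S_l,\\
G_n=F(U_n),\qquad \Phi_n=G_n-G_{n-1},\qquad G_{-1}=0 .
\end{gathered}
\end{equation}
The index $l$ ranges over $\{0,\dots,n_*\}$, and every call of a field uses new independent draws.

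The polynomial $q_{l,j}$ is a Monte Carlo estimate of $\Pi_{t_j}[\cK\E\Phi_l(t_j)]$. Let $e_{\kappa,j}$, for multi-indices $|\kappa|\le d$, be the orthonormal Hermite polynomials of $\mu_{t_j}$. There are at most $(N+1)^d$ of them. Put
\begin{equation}\label{table}
q_{l,j}=\sum_{|\kappa|\le d}b_{|\kappa|}\,\hat c_{l,j,\kappa}\,e_{\kappa,j},\qquad
\hat c_{l,j,\kappa}=\Big[e_{\kappa,j}(Y^0_{t_j})\,(\hat K\Phi_l)_0(t_j,Y^0_{t_j})\Big]_{M_*M_{n_*-l+1}} .
\end{equation}
Here $(\cdot)_0$ is the scalar component, and each copy uses its own independent $Y^0_{t_j}$. The definition is not circular. Formula \eqref{table} calls $\Phi_l$ only at times after $t_j$, and these calls involve only polynomials $q_{l',j'}$ with $j'>j$. So the polynomials are computed in decreasing order of $j$.

\begin{thm}\label{finite}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and let $\eta\in(0,1)$. There is $C=C(L,\alpha,\eta)$ with the following property. For all $T\ge1$ and $\eps\in(0,1)$ there is a randomized algorithm of cost at most
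\[
(\bN T)^C\,\eps^{-2-\eta}
\]
which returns $\hat u\in\R$, $\hat p\in\R^N$ and a Borel feedback $\hat\delta(t,y)$ such that
\[
\Big(\E\big[|\hat u-u(0,y_0)|^2+|\hat p-\nabla u(0,y_0)|^2\big]\Big)^{1/2}\le\eps e^{\nu T},\qquad
\E\big[u(0,y_0)-\cR_T(y_0,\hat\delta)\big]\le\eps e^{\nu T}.
\]
Here $\nu=\lambda$ if $f\equiv0$ and $\nu=\lambda^+$ otherwise. Each evaluation of $\hat\delta$ obeys the same cost bound.
\end{thm}

\begin{proof}
Choose $k$, and then $\tau$ by Lemma \ref{rank}, so that
\begin{equation}\label{choice}
\frac{3C_1^2}{k-1}\le\frac14,\qquad \sum_{j\ge k}j^42^{-\eta j}\le\frac15,\qquad \|(K-K_0)\phi\|\le\frac{2^{-k}}{4C_1}\|\phi\| .
\end{equation}
Thus $k$, $\tau$ and $d$ depend only on $L$, $\alpha$ and $\eta$.

\emph{Step 1: the corrections decay.} In Steps 1 and 2 the stored polynomials are frozen and arbitrary. The norm $\|\cdot\|$ and the bar over a field refer to expectation over the remaining draws. By induction on $n$, the root mean squares of all fields in \eqref{scheme} have polynomial growth in $y$, uniformly in $t$. In particular their norms are finite. Put
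\[
\bar G=\bar G_{n_*}=\sum_l\bar\Phi_l,\qquad \cE_l=S_l-K_0\bar\Phi_l,
\]
and introduce the numbers
\[
\mathsf a=\max_l2^l\|\Phi_l\|,\qquad \mathsf e=2^{n_*}\sum_l\|\cE_l\|,\qquad \mathsf b=\sqrt N+\|\bar G\|+\mathsf e .
\]
By \eqref{avg} and Lemma \ref{basic},
\begin{equation}\label{noise}
\|U_n-\bar U_n\|\le C_12^{-n}\sqrt N+C_1\sum_{l\le n-k}\frac{2^{-(n-l)}}{(n-l)^2}\|\Phi_l\|\le C_12^{-n}\Big(\sqrt N+\frac{\mathsf a}{k-1}\Big).
\end{equation}
For $1\le n<k$ we have $\bar U_n=\bar U_{n-1}$. For $n\ge k$,
\[
\bar U_n-\bar U_{n-1}=K\bar\Phi_{n-k}-S_{n-k}=(K-K_0)\bar\Phi_{n-k}-\cE_{n-k}.
\]
Since $\|\Phi_n\|\le C_1\|U_n-U_{n-1}\|$, \eqref{noise} and \eqref{choice} give, for $n\ge1$,
\[
2^n\|\Phi_n\|\le3C_1^2\Big(\sqrt N+\frac{\mathsf a}{k-1}\Big)+\frac{\mathsf a}4+C_1\mathsf e\le\frac{\mathsf a}2+C\mathsf b .
\]
Moreover $U_0=\hat U^g+K_0\bar G+\sum_l\cE_l$, so $\|\Phi_0\|\le C\mathsf b$. We conclude that
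\begin{equation}\label{ab}
\mathsf a\le C\mathsf b .
\end{equation}

\emph{Step 2: the last field nearly solves the equation.} From \eqref{scheme},
\[
\bar U_{n_*}=U^g+K\bar G-\sum_{l>n_*-k}\big((K-K_0)\bar\Phi_l-\cE_l\big).
\]
With \eqref{noise} and \eqref{ab} this gives
\[
\|U_{n_*}-U^g-K\bar G\|\le C2^{-n_*}\mathsf b,\qquad\text{hence}\qquad \|\bar G-F(U^g+K\bar G)\|\le C2^{-n_*}\mathsf b .
\]
By Proposition \ref{stable} and \eqref{fixed}, there is $C_2=C_2(L,\alpha,\eta)$ such that
\begin{equation}\label{err}
\|\bar G-G\|+\|U_{n_*}-Ju\|\le(\bN T)^{C_2}2^{-n_*}\mathsf b .
\end{equation}
We require $2^{n_*}\ge2(\bN T)^{C_2}$. Then $\|\bar G\|\le\|G\|+\mathsf b/2$, and therefore
\begin{equation}\label{be}
\mathsf b\le(\bN T)^C+2\mathsf e .
\end{equation}

\emph{Step 3: the stored polynomials.} Now let the polynomials be the random ones in \eqref{table}, so that $\mathsf a$, $\mathsf b$ and $\mathsf e$ are random variables. They are square integrable. Indeed, the norms of the fields restricted to $[t_j,T)$ grow at most linearly in the coefficients $\hat c_{l',j',\kappa}$ with $j'>j$. Backward induction on $j$ then shows that all coefficients are square integrable.

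Let $c_{l,j,\kappa}=\int e_{\kappa,j}\,\cK\bar\Phi_l(t_j)\,d\mu_{t_j}$. This number depends only on the polynomials with $j'>j$. Conditionally on those polynomials, $\hat c_{l,j,\kappa}$ is an average of independent variables with mean $c_{l,j,\kappa}$. By H\"older's inequality and Lemma \ref{basic}, the conditional second moment of each of these variables is at most
\[
\|e_{\kappa,j}\|_{4,t_j}^2\,e^{2\nu(T-t_j)}C_1^2\|\Phi_l\|^2 .
\]
This bound holds whatever values the remaining polynomials take. Taking expectations and using \eqref{ab}, we get
\[
e^{-2\nu(T-t_j)}\,\E|\hat c_{l,j,\kappa}-c_{l,j,\kappa}|^2\le\frac{C\,4^{-l}\,\E\mathsf b^2}{M_*M_{n_*-l+1}}\le\frac{C\,4^{-n_*}\,\E\mathsf b^2}{M_*(n_*-l+1)^4}.
\]
Each $e_{\kappa,j}$ involves at most $d$ standardized coordinates, and $\Gamma_{t_j}\ge e^{-2L}\tau I$. So for $t\in[t_{j-1},t_j)$,
\[
\big\|\,|JP_{t_j-t}e_{\kappa,j}|_y\big\|_{4,t}\le\|\psi\|_{8,t}\|e_{\kappa,j}\|_{8,t_j}+(L+1)\big\|\,|\nabla e_{\kappa,j}|\,\big\|_{4,t_j}\le C .
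\]
Comparing \eqref{K0} with \eqref{table}, we obtain
\[
\|\cE_l\|\le C\sum_{j,\kappa}e^{-\nu(T-t_j)}|\hat c_{l,j,\kappa}-c_{l,j,\kappa}| .
\]
This sum has at most $(N+1)^dT/\tau$ terms. Hence
\[
(\E\mathsf e^2)^{1/2}\le(\bN T)^CM_*^{-1/2}(\E\mathsf b^2)^{1/2}.
\]
Choose $M_*\le(\bN T)^C$ so large that the coefficient on the right is at most $\frac14$. Then \eqref{be} gives $(\E\mathsf b^2)^{1/2}\le(\bN T)^C$, and \eqref{err} gives
\begin{equation}\label{final}
\big(\E\|U_{n_*}-Ju\|^2\big)^{1/2}\le(\bN T)^C2^{-n_*}.
\end{equation}

\emph{Step 4: the output.} Draw once all the normal variables needed in one evaluation of $U_{n_*}$, and use them for every $(t,y)$. This gives a Borel realization of $U_{n_*}$. Set
\[
(\hat u,\hat p)=U_{n_*}(0,y_0),\qquad \hat\delta(t,y)=\delta^*\big(y,U_{n_*}(t,y)\big).
\]
Since $|a|\le\sqrt N|a|_y$, the root mean square error of $(\hat u,\hat p)$ is at most $(\bN T)^C2^{-n_*}e^{\nu T}$ by \eqref{final}. The control $\hat\delta(t,y)$ misses the maximum in $H(y,Ju(t,y))$ by at most $4|U_{n_*}-Ju|_y$. By It\^o's formula for $u$ and Proposition \ref{growth}(ii),
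\[
0\le u(0,y_0)-\cR_T(y_0,\hat\delta)\le C\int_0^Tm(t,y_0)\,\big\|\,|U_{n_*}(t,\cdot)-Ju(t,\cdot)|_y\big\|_{2,t}\,dt .
\]
By Proposition \ref{growth}(i), \eqref{final} and $\nu\ge\lambda$, the expectation of the right side is also at most $(\bN T)^C2^{-n_*}e^{\nu T}$. So both error bounds, and the requirement in Step 2, hold for some $n_*$ with $2^{n_*}\le(\bN T)^C/\eps$.

\emph{Step 5: the cost.} We store the partial sums $\sum_{l>n-k}q_{l,j}$ as well. For a polynomial $q$ of degree at most $d$, Wick's formula evaluates $JP_sq(y)$ in $\bN^C$ steps. So, for some $\mathsf c\le(\bN T)^C$, the cost $\mathsf C_n$ of one evaluation of $G_n$ satisfies
\[
\mathsf C_n\le\mathsf c\,4^n+\sum_{j=k}^nM_j(\mathsf C_{n-j}+\mathsf C_{n-j-1}+\mathsf c),\qquad \mathsf C_{-1}=0 .
\]
By induction and the second condition in \eqref{choice}, $\mathsf C_n\le2\mathsf c\,2^{(2+\eta)n}$. Computing all the polynomials therefore costs at most
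\[
(\bN T)^C\sum_{l=0}^{n_*}M_{n_*-l+1}2^{(2+\eta)l}\le(\bN T)^C2^{(2+\eta)n_*}\le(\bN T)^C\eps^{-2-\eta}.
\]
The same bound covers one evaluation of $U_{n_*}$, and hence of $\hat\delta$.
\end{proof}

\section{Infinite horizon analogue}

Because the horizon enters Theorem \ref{finite} polynomially, a horizon of order $\log(1/\eps)$ costs only a logarithmic factor.

\begin{thm}\label{infinite}
Suppose that Assumptions \ref{as1} and \ref{as2} hold, and let $\eta\in(0,1)$. There is $C=C(L,\alpha,\eta)$ such that the following statements hold for all $\eps\in(0,1)$.
\begin{enumerate}
\item[(i)] The critical discount $\lambda$ can be computed with root mean square error $\eps$ at cost $\bN^C\eps^{-2-\eta}$.
\item[(ii)] Suppose that a number $\rho\in(0,1]$ with $\lambda\le-\rho$ is given. Then $v(y_0)$ is finite, and at cost
\[
(\bN/\rho)^C\eps^{-2-\eta}
\]
one can compute it with root mean square error $\eps$, together with a feedback $\hat\delta(t,y)$ such that $\E[v(y_0)-\cR_\infty(y_0,\hat\delta)]\le\eps$. Each evaluation of $\hat\delta$ obeys the same cost bound.
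\item[(iii)] If $\lambda\ge0$ and $\inf f>0$, then $v(y_0)=+\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
Throughout we apply Theorem \ref{finite} with $\eta/2$ in place of $\eta$. Powers of $\log(1/\eps)$ are absorbed into $\eps^{-\eta/2}$.

(i) By Proposition \ref{growth}(i), for $T=C\log(\bN/\eps)$ with $C$ large, $\log(m(T+1,y_0)/m(T,y_0))$ is within $\eps/2$ of $\lambda$. Apply Theorem \ref{finite} with $f=0$ and $g=1$, so that $\nu=\lambda$. Since $m(s,y_0)\ge\bN^{-C}e^{\lambda s}$, we obtain estimates of $m(T,y_0)$ and $m(T+1,y_0)$ whose relative errors have root mean square at most $\eps'$, at cost $(\bN T)^C(\eps')^{-2-\eta/2}$.

Let $\lambda_0=\lambda_0(L,\alpha)$ be the bound on $|\lambda|$ from Proposition \ref{growth}. If both estimates are positive, return the logarithm of their ratio, projected onto $[-\lambda_0,\lambda_0]$. Otherwise return $0$. When both relative errors are at most $\frac12$ in absolute value, the error of the output is at most $\eps/2$ plus twice the sum of their absolute values. The complementary event has probability at most $8(\eps')^2$, and on it the error is at most $2\lambda_0$. So it suffices to take $\eps'=\eps/C$.

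(ii) By Proposition \ref{growth}, for every control,
\begin{equation}\label{tail}
\E_{y_0}\big[e^{I_s}\psi(Y_s)\big]\le C\,m(s,y_0)\|\psi\|_{2,s}\le\bN^Ce^{\lambda s}.
\end{equation}
Take $g=0$ and $T=C\rho^{-1}\log(\bN/(\rho\eps))$ with $C$ large. Then $|\cR_\infty(y_0,\delta)-\cR_T(y_0,\delta)|\le\eps/3$ for all controls. Apply Theorem \ref{finite} with accuracy $\eps/3$, noting that $\nu\le0$. After time $T$ extend the feedback by any constant control.

(iii) By Proposition \ref{growth}(iii), $v(y_0)\ge c_0\,s\inf f$ for every $s$.
\end{proof}

\begin{rem}
Assumption 2 of \cite{Z} asks for a bound on $\E_y[e^{I_s}\max\{|f(Y_s,\delta_s)|,1\}]$ which is integrable in $s$ and uniform over controls and over $y$ in a ball. Its second integrability condition is automatic for a dissipative drift. In our setting that assumption is equivalent to $\lambda<0$. Necessity follows from $m(s,y_0)\ge\bN^{-C}e^{\lambda s}$. Sufficiency follows as in \eqref{tail}, using \eqref{loglip} and $Q_s\psi(y)\le Q_s\psi(y_0)+L|y-y_0|$. Thus, within our class of models, part (ii) covers the whole range of that assumption, and part (i) locates its boundary.
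\end{rem}

\begin{rem}
The exponent $2$ in part (ii) cannot be lowered. Take $A=-I$, $\beta=0$, $h=-1$ and $y_0=0$. Then $v(0)$ is the integral of $f$ against a density which is smooth and positive away from the origin. Bakhvalov's lower bound for randomized integration of Lipschitz functions supported in a cube \cite[Section 2.2]{No} shows that $c_N\eps^{-2N/(N+2)}$ evaluations are needed, with $c_N>0$. Here $N$ is arbitrary.
\end{rem}

We now show that the sign in the monotonicity condition of Assumption \ref{as1} is decisive. The device of hiding a reward at the end of one of many paths is familiar from planning in discrete time \cite{KMN}.

\begin{prop}\label{lower}
Let $N\ge2$, $a>0$, $w>0$ and $0<p<(N-1)a/w$. There are $B,c>0$ with the following property. Consider the problems
\[
dY_t=(aY_t+\delta_t)\,dt+dW_t,\qquad|\delta_t|\le B,\qquad h\equiv-w,
\]
where $f:\R^N\to[0,1]$ is $1$-Lipschitz. For all small $\eps$, every randomized algorithm which computes $v(0)$ with root mean square error at most $\eps$ for all such $f$ has cost at least $c\,\eps^{-p}$.
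\end{prop}

\begin{proof}
Let $d\tilde Y_t=-\tilde Y_t\,dt+dW_t$, and define $\vartheta_R$ by
\[
e^{-\vartheta_R}=\inf_{|y|\le R/2}\mathbb P_y\Big(\sup_{t\le1}|\tilde Y_t|<R,\ |\tilde Y_1|\le R/2\Big).
\]
Then $\vartheta_R\to0$ as $R\to\infty$. Fix $R\ge2$ with $(N-1)a/(w+\vartheta_R)\ge p$, and let $B=(a+1)R$. For an integer $n$ and a unit vector $\mathbf e$ put
\[
E_{\mathbf e}=\{e^{at}\mathbf e:\ n\le t\le n+1\},\qquad f_{\mathbf e}(y)=\min\big\{1,(R+1-\operatorname{dist}(y,E_{\mathbf e}))^+\big\}.
\]
Use the control $\delta_t=-(a+1)(Y_t-e^{at}\mathbf e)$ until $|Y_t-e^{at}\mathbf e|$ reaches $R$, and the zero control afterwards. Up to that time $Y_t-e^{at}\mathbf e$ is a copy of $\tilde Y$ started at $-\mathbf e$. By the Markov property, the value for $f_{\mathbf e}$ is at least $\eps_n=e^{-(w+\vartheta_R)(n+1)}$. The value for $f=0$ is zero.

Unit vectors at distance more than $(2R+2)e^{-an}$ give functions with disjoint supports. We can choose $M\ge c'e^{(N-1)an}$ such vectors, with $c'>0$ independent of $n$. An evaluation of $H$ reveals $f$ at a single point, and the maximizer does not depend on $f$. Run an algorithm of cost at most $M/2$ on $f=0$. For one of the chosen vectors $\mathbf e$, with probability at least $\frac12$ it makes no evaluation in the support of $f_{\mathbf e}$. On that event it returns the same number for $0$ and for $f_{\mathbf e}$. So one of its two mean absolute errors is at least $\eps_n/4$. Taking the largest $n$ with $\eps_n/4>\eps$ proves the claim.
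\end{proof}

For a suitable $L$ these problems satisfy all our assumptions, except that $-\alpha$ is replaced by $a$, which may be arbitrarily small. Truncation at $T=w^{-1}\log(1/(w\eps))$ shows that for $p>3$ the conclusion of Theorem \ref{finite} fails for them as well.

\section{Optimal consumption-investment problem}

Consider a market driven by $N$ factors,
\[
dY_t=AY_t\,dt+dW_t,\qquad Y_0=y_0 .
\]
The short rate is $r(Y_t)$. There are $n$ risky assets with an invertible volatility matrix and market price of risk $\vartheta(Y_t)\in\R^n$. They are driven by a Wiener process $W'$ with $d\langle W,W'\rangle_t=\Psi\,dt$, where $\Psi$ is a constant $N\times n$ matrix. The market may be incomplete. We describe a portfolio by the volatility vector $\pi_t$ of the wealth, and write $c_t$ for the rate of consumption per unit of wealth. Thus
\[
dX_t=X_t\big(r(Y_t)+\pi_t\cdot\vartheta(Y_t)-c_t\big)dt+X_t\,\pi_t\cdot dW'_t,\qquad X_0=x>0 .
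\]
Strategies are progressively measurable and constrained by $|\pi_t|\le R$ and $0\le c_t\le\bar c$, with $R,\bar c>0$. For one asset with constant volatility these are the constraints of \cite[Section 5]{Z}. Given $\gamma\in(0,1)$ and a discount rate $w$, the investor maximizes
\[
\E\int_0^\infty e^{-wt}\frac{(c_tX_t)^\gamma}{\gamma}\,dt .
\]
We write the optimal value as $\frac{x^\gamma}\gamma v(y_0)$.

\begin{as}\label{as3}
We have $y\cdot Ay\le-\alpha|y|^2$ for all $y$. The functions $r$ and $\vartheta$ are $L$-Lipschitz. The numbers $\|A\|$, $\|\Psi\|_{HS}$, $R$, $\bar c$, $|w|$ and $\sup_t\E(|r(Y_t)|+|\vartheta(Y_t)|)$ are at most $L$.
\end{as}

Since $\|\Psi\|_{HS}\le\sqrt n$, the condition on $\Psi$ holds for a bounded number of assets and any number of factors. Vasicek rates and affine prices of risk are allowed.

\begin{prop}
Suppose that Assumption \ref{as3} holds, and let $\eta,\eps\in(0,1)$. There is a number $w^*$, independent of $w$, such that the investor's value is finite if and only if $w>w^*$. With $C=C(L,\alpha,\eta)$, the number $w^*$ can be computed with root mean square error $\eps$ at cost $\bN^C\eps^{-2-\eta}$.

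If $\rho\in(0,1]$ with $w\ge w^*+\rho$ is given, then at cost $(\bN/\rho)^C\eps^{-2-\eta}$ one can compute $v(y_0)$ with root mean square error $\eps$, together with a feedback strategy whose expected loss of utility is at most $\eps x^\gamma/\gamma$. Each evaluation of the strategy obeys the same cost bound.
\end{prop}

\begin{proof}
On a finite horizon, change the measure by the stochastic exponential of $\gamma\int\pi\cdot dW'$. The expected utility becomes $\frac{x^\gamma}\gamma\cR_T(y_0,\delta)$, where $\delta=(\pi,c)$, $g=0$ and
\[
\beta=\gamma\Psi\pi,\qquad h=\gamma\Big(r+\pi\cdot\vartheta-\frac{1-\gamma}2|\pi|^2-c\Big)-w,\qquad f=c^\gamma .
\]
Every strategy gives a control in the sense of Section 2, and every Borel feedback gives a strategy. So the finite horizon values of the two problems agree. As $f\ge0$, the infinite horizon values agree by monotone convergence.

Assumptions \ref{as1} and \ref{as2} hold with $\Sigma=R\Psi^\top$ and with $L$ replaced by a constant depending only on $L$. The maximizations over $\pi$ and $c$ in $H$ reduce to explicit problems in one variable, for either sign of $a_0$. Let $w^*$ be the critical discount for $w=0$, so that $\lambda=w^*-w$. Theorem \ref{infinite} gives finiteness for $w>w^*$ and all the computational claims.

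It remains to treat $w\le w^*$, that is, $\lambda\ge0$. A maximizing feedback for $m(s,y_0)$ has $c=0$. Keep its portfolio and consume at a constant rate $c\in(0,\bar c]$. This does not change the factor process. By Proposition \ref{growth}(iii),
\[
v(y_0)\ge c_0\,c^\gamma\int_0^se^{-\gamma ct}\,dt .
\]
Letting $s\to\infty$ gives $v(y_0)\ge c_0c^{\gamma-1}/\gamma$. Letting $c\to0$ gives $v(y_0)=+\infty$.
\end{proof}

\end{document}
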